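# Exponential Cost of Manipulation in AMM-Based Oracles under Frictionless Arbitrage

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, in two asymptotic regimes, the largest cost of manipulation that an AMM-based oracle with capital $W$ can have. The designer may use any solvent, history-dependent pool whose swaps settle immediately, and any reporting rule. The attacker orders every block. A myopic, frictionless arbitrageur reaches each block independently with probability $\beta>0$, and the attacker cannot foresee which blocks these are.

Suppose first that log cross rates move by at most $s$ per block over $N\ge2\tau$ blocks, where $1/\tau\ll s\ll1/\log N$. For any fixed number of assets, the optimal cost of holding a geometric-mean distortion $r$ for $\tau$ blocks is $W\,r^{(\beta+o(1))\tau}$. A pool that does not depend on $r$ or $\tau$ attains it. For a fee-free constant-product pool the cost is $O(\tau)$.

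Suppose next that a single price follows a geometric Brownian motion with volatility $\sigma$, that the block time $\Delta$ tends to zero, and that $\log r$ is proportional to $\Delta^{1/3}$. The optimal cost of distorting the report at a fixed date, in a chosen direction and with probability above $\Phi(-z)<1/2$, converges to
$$W\left(\exp\frac{4\beta(\log r)^3}{9\sigma^2z^2\Delta}-1\right).$$

## 1 Introduction

A pure on-chain oracle infers prices from trades against an automated market maker (AMM). Contracts that read it are protected when distorting the report costs more than the distortion can earn. These contracts may hold much more value than the AMM does, so the practical question is how much value a given amount of pool capital can protect.

Müller, Moumeni and Messaoudi [1] study this question for constant-product market makers (CPMMs). Moving a pool with quote reserve $y$ by a factor $r$ costs $y f(r)$, where $f(r)=\sqrt r+1/\sqrt r-2$. They optimize the weights with which pools are aggregated and find that robustness is governed mainly by depth. They also introduce a dwell-time metric $\mathrm{Cost}_A(r,\tau)$ and ask for sharp multi-block bounds when access to the pool is restricted. Paying the static cost in every block gives a total that is linear in $\tau$.

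We let the designer choose the trading rule as well as the reporting rule, and we solve the resulting attacker–designer game in two asymptotic regimes. An attacker who keeps pushing against arbitrageurs makes the pool sell high and buy low. If the pool stakes the proceeds on its next offer, the attacker's losses compound. Solvency limits the speed of compounding, and we identify that limit.

**Linear vs. exponential cost.** Suppose that an arbitrageur reaches every block, that the log price moves by at most $0.001$ per block, and that it is initially known to within $0.1$. Holding a 10% distortion for 300 blocks costs about $0.34\,W$ in a CPMM of value $W$ at a constant efficient price. In the two-asset pool of Section 3.1, with the same capital, it costs more than $10^8\,W$.

**Contributions and Organization.** All results assume frictionless myopic arbitrage in blocks that the attacker cannot foresee (Section 2).

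- We construct a multi-asset pool for prices with bounded moves per block. With high probability, and up to explicit error terms, the attacker's net loss is at least $W\prod_t D_t^{\beta}$ over every window, where $D_t$ is the worst cross-rate distortion in block $t$ (Theorem 1). No honest majority of blocks is needed.
- We give an attack on every solvent pool and every reporting rule (Lemma 1). For slowly moving prices it shows that the optimal cost of a geometric-mean distortion $r$ over $\tau$ blocks is $W r^{(\beta+o(1))\tau}$ (Theorem 2).
- For one Brownian price and a fixed settlement date, we compute the exact limit of the optimal cost as $\Delta\to0$ with $\log r$ proportional to $\Delta^{1/3}$ (Theorem 3). A time-weighted average price (TWAP) of our pool's quotes attains it.

**Relation to prior work.** Earlier manipulation bounds for AMM oracles take the pool's trading rule as given [1,2,3]. Exponential escalation is known from dispute games in which participants lock growing collateral [6,7,8]. Our pool uses only spot swaps, and honest traders bear no risk. We are not aware of earlier matching bounds over all such pools. Section 5 gives details and credits the techniques we use.

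## 2 Background and Model

### 2.1 Pools and Notation

**Prices.** There are $d\ge2$ assets, and asset $0$ is the numéraire. The efficient price vector in block $t\in\{0,\dots,N\}$ is $p_t^\star=\exp(u_t)$, with $u_{t,0}=0$. As in [1], on-chain trades do not affect it. The designer knows $u_0$. Write
$$\|x\|:=\max_i x_i-\min_i x_i ,$$
and note that $|x_i|\le\|x\|$ when $x_0=0$. A path is *$s$-regular* if $\|u_t-u_{t-1}\|\le s$ for all $t$. When $d=2$ we identify $u_t$ with its coordinate $u_{t,1}$.

**Designs.** A *design* $A$ consists of a pool and a reporting rule. The pool starts with reserves worth $W$ at $p_0^\star$ and receives no further outside capital.

When its reserves are $R$, the pool posts a *menu*. This is a closed set of swaps $\xi\in\mathbb R^d$ that contains $0$ and satisfies $R+\xi\ge0$. Executing $\xi$ changes the reserves to $R+\xi$. At the end of block $t$ the design reports a positive price vector $\hat p_t$, whose *distortion* is
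$$D_t:=\exp\|\log\hat p_t-u_t\| .$$
This is the largest factor by which a cross rate is misreported.

Menus and reports may be any measurable functions of the block number, the history of swaps, and private randomness. Traders are anonymous. The class includes constant function market makers, concentrated liquidity, dynamic fees, and networks of pools of total value $W$.

**Agents.** Each block is *open* with probability $\beta\in(0,1]$, independently of the prices, the design's randomness and the other blocks. Closed blocks model censorship and congestion.

- In an open block an *arbitrageur* executes one swap minimizing $p_t^\star\cdot\xi$ over the current menu. A minimizer exists, and ties are broken by a fixed measurable function of the menu and the price.
- The *attacker* sees the history, the menus, the current efficient price and whether the current block is open. It makes finitely many swaps in each block and chooses where the arbitrageur's swap is placed. It does not know which future blocks are open.

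Our lower bounds on cost hold even if the attacker knows the entire price path in advance.

The attacker's *net loss* $L_t$ is the sum of $p^\star\cdot\xi$ over its swaps up to block $t$, each valued at the price of its own block. Any arbitrage profit that the attacker collects is therefore deducted.

### 2.2 Robustness Metrics

Fix a tolerance $\delta\in(0,1/2)$.

**Definition 1 (Cost of sustained manipulation).** $\mathrm{Cost}_A(r,\tau)$ is the infimum of the $B\ge0$ for which some $s$-regular path and some attack satisfy
$$\mathbb P\Big(L_N\le B\ \text{ and }\ \prod_{t\in I}D_t\ge r^\tau\text{ for some interval $I$ of $\tau$ blocks}\Big)>\delta .$$

The dwell condition of [1] requires $D_t\ge r$ throughout $I$. It implies the product condition, and so does a distortion by $r$ of the geometric average of the reports relative to that of the efficient prices. Our lower bounds thus cover both goals. Optimality is proved for the product condition, because a feed that cycles through candidate prices can defeat the literal dwell condition while being wrong most of the time.

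**Definition 2 (Cost of manipulation at settlement).** For $d=2$ and a random price path, $\mathrm{Cost}_A(r)$ is the infimum of the $B\ge0$ for which some attack satisfies
$$\mathbb P(L_N\le B,\ \hat p_N\ge r\,p_N^\star)>\delta\qquad\text{or}\qquad\mathbb P(L_N\le B,\ \hat p_N\le p_N^\star/r)>\delta .$$

## 3 Sustained Manipulation

Our pools trade a single *lot*, which is held in one asset at a time. To *retire* assets means to keep them in the reserves and never offer them again. We begin with the simplest case, then treat many assets and closed blocks, and finally prove optimality.

### 3.1 Two Assets without Censorship

Let $d=2$, $\beta=1$ and $\eta\in(0,1)$. The pool maintains an interval $[v_t-\lambda_t,v_t+\lambda_t]$ for the log price and reports $e^{v_t}$. The initial lot is $W$ units of numéraire. In block $t$ the pool acts as follows.

1. It offers the whole lot once. It sells the risky asset at log price $v_t+(1-\eta)\lambda_t$ if it holds that asset, and otherwise buys it at $v_t-(1-\eta)\lambda_t$.
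2. If the offer is filled, the proceeds become the lot. If not, the pool removes the part of the interval beyond the offer price.
3. It widens the interval by $s$ on each side and retires a fraction $1-e^{-s}$ of the lot.

**Proposition 1.** *If the path is $s$-regular and $|u_1-v_1|\le\lambda_1$, then for every attack and every $n\le N$,*
$$W+L_n\ \ge\ W\exp\Big((1-\eta)\sum_{t\le n}\log D_t-\Big(1+\frac2\eta\Big)sn-\frac{2\lambda_1}{\eta}\Big).$$

*Proof.* An unfilled offer was declined by the arbitrageur, so step 2 never removes $u_t$. Hence the interval always contains the log price, and $\log D_t\le\lambda_t$.

Let $Z_t$ be the log value of the lot at the reported price at the start of block $t$, and put $\Psi_t=Z_t-2\lambda_t/\eta$. A fill raises $Z$ by $(1-\eta)\lambda_t$. An unfilled offer lowers $\lambda$ by $\eta\lambda_t/2$ and lowers $Z$ by at most $\eta\lambda_t/2$. After step 3, in both cases,
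$$\Psi_{t+1}-\Psi_t\ge(1-\eta)\lambda_t-s-2s/\eta .$$
After block $n$, the log value of the lot at $p_n^\star$ is at least $Z_{n+1}-\lambda_{n+1}\ge\Psi_{n+1}$.

On the other hand, the lot is worth at most $W+L_n$. Arbitrage swaps do not increase its value, retirement offsets any gain from price moves, and the attacker's swaps add exactly the attacker's loss. ∎

The example in the introduction takes $\eta=1/7$, for which the exponent exceeds $18.6$.

### 3.2 Multiple Assets with Censorship

With closed blocks, a single unfilled offer proves nothing, so the pool tests fill rates over epochs. With many assets, the interval becomes a matrix $M=(M_{ij})_{i\ne j}$ of upper bounds on the log cross rates $u_i-u_j$. Its center and radius come from the max-plus eigenvalue theorem [11].

> Let $\lambda$ be the largest mean weight of a cycle in the complete loopless digraph with weights $M_{ij}$. There is $v\in\mathbb R^d$ with $v_0=0$ such that $\max_{j\ne i}(M_{ij}+v_j)=\lambda+v_i$ for all $i$.

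Both $\lambda$ and $v$ can be computed in $O(d^3)$ operations [11,12]. If $\pi(i)$ attains the maximum, then
$$M_{ij}\le\lambda+v_i-v_j\quad\text{for all }i\ne j,\qquad\text{with equality for }j=\pi(i).\tag{1}$$
The inequality will bound the error of the report $v$ by $\lambda$. The equality lets the pool sell any asset at a markup of almost $\lambda$.

**The compounding pool.** Choose $\eta\in(0,1/4]$ and $\ell\ge1$, and put
$$m=\Big\lceil\frac{2d\ell}{\beta\eta^2}\Big\rceil,\qquad\kappa=ms,\qquad\gamma=(1-3\eta)\beta,\qquad C=\frac{2md^2}{\eta},\qquad\theta=\frac{Cs}{\gamma}.$$
Assume $N\ge m$, and split the last $m\lfloor N/m\rfloor$ blocks into epochs $k=1,2,\dots$ of length $m$. Before epoch 1 the pool does not trade and reports $p_0^\star$.

The capital is held in the numéraire and divided into *refills* $w_k>0$ with $\sum_kw_k\le W$. The lot is initially empty, and $M^1_{ij}=u_{0,i}-u_{0,j}+\kappa$. Epoch $k$ has four steps.

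1. **Report.** Compute $\lambda_k,v^k,\pi_k$ from $M^k$, and report $\exp(v^k)$ throughout the epoch.
2. **Refill.** If the lot is $x$ units of asset $i$ and $x\exp(v^k_i+\lambda_k)<w_k$, retire it and take $w_k$ units of numéraire as the new lot.
3. **Trade.** At the start of each block, retire a fraction $1-e^{-2s}$ of the lot. If $x$ units of asset $i$ remain, offer all of them for $x\exp(M^k_{ij}-\eta\lambda_k)$ units of asset $j=\pi_k(i)$. If the offer is filled, the proceeds become the lot and trading stops for that block.
4. **Update.** Let $H_i$ count the blocks of the epoch in which asset $i$ was offered, and $F_i$ those in which this offer was filled. Asset $i$ *stalls* if $F_i\le(1-\eta/2)\beta H_i-\ell/\eta$. Set
$$M^{k+1}_{ij}=M^k_{ij}+\kappa-\eta\lambda_k\,\mathbf 1\{i\text{ stalls and }j=\pi_k(i)\}.$$

**Theorem 1.** *Take $w_k=W/N$. For every $s$-regular path and every attack, with probability at least $1-dNe^{-\ell}$, all intervals $I\subset\{1,\dots,N\}$ satisfy*
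$$W+L_N\ \ge\ \frac{(1-e^{-s})\,W}{N}\;e^{-\theta(|I|+2C)}\prod_{t\in I}D_t^{\,(1-3\eta)\beta}.$$

*Proof.* See Appendix A.

The bound concerns the net loss at the end of the horizon. It therefore accounts for everything that the attacker can win back after the manipulation.

### 3.3 An Attack on Every Design

Let $u^-$ and $u^+$ be two paths that agree up to block $t_0$. In the *mirror attack*, one of them is the true path, and the attacker imitates an arbitrageur who believes the other. The attacker trades only in open blocks. Number the open blocks after $t_0$ consecutively. The trader following $u^-$ goes first in the odd-numbered ones and second in the even-numbered ones.

Given the open blocks and the design's randomness, the history of swaps is the same whichever path is true. The order $-,+,+,-,-,+,\dots$ allows the pool only one round trip per two open blocks.

**Lemma 1.** *Run the mirror attack for $n$ blocks after $t_0$, and suppose both paths are $s$-regular over this period. Let $g_t=\|u_t^+-u_t^-\|$ and $g=\max_tg_t$, and let $V$ be the value of the reserves at the end of block $t_0$. For every design and either choice of the true path, the loss $L$ of the attack satisfies*
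$$V+L\ \le\ V\exp\Big(\frac12\sum_{t\text{ open}}g_t+g+5sn\Big).$$

**Theorem 2.** *Fix $d$, $\beta$, $\delta$, $W$ and $r>1$. Let $s$, $\tau$ and $N$ vary so that $N\ge2\tau$, $s\tau\to\infty$ and $s\log N\to0$. Then*
$$\sup_A\mathrm{Cost}_A(r,\tau)=W\,r^{(\beta+o(1))\tau}.$$
*This rate is attained by the compounding pool with $w_k=W/N$, $\eta=(s\log N)^{1/4}$ and $\ell=\log(dN^2)$, which depends on neither $r$ nor $\tau$.*

*Proof.* See Appendix B for both statements.

The exponent does not depend on $d$. A single lot protects all cross rates at the rate that is optimal for one pair.

For comparison, a swap that leaves a fee-free CPMM at price $q$ costs at most $yf(q/p^\star)$, where $y$ is the quote reserve at the efficient price. The attack in the proof of Theorem 2 then costs $O(\tau)$, whatever the reporting rule.

## 4 Manipulation at a Settlement Date

We now drop the dwell requirement and ask for one accurate report of the current price. A longer averaging window makes manipulation more expensive, but it also makes the report staler. The next theorem resolves this tradeoff.

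Let $d=2$, fix a horizon $T>0$, and let the block time be $\Delta=T/N$. The efficient price is a martingale geometric Brownian motion. That is, the increments $u_t-u_{t-1}$ are independent with law $\mathcal N(-\sigma^2\Delta/2,\sigma^2\Delta)$. Let $\Phi$ be the standard normal distribution function, and define $z>0$ by $\Phi(-z)=\delta$.

**Theorem 3.** *Fix $T,\sigma,W,a>0$, $\beta\in(0,1]$ and $\delta\in(0,1/2)$, and let $\log r=a\Delta^{1/3}$. Then*
$$\lim_{\Delta\to0}\ \sup_A\mathrm{Cost}_A(r)=W\big(e^{K^\star}-1\big),\qquad K^\star:=\frac{4\beta a^3}{9\sigma^2z^2}.$$
*The limit is attained by a compounding pool whose final report is the geometric average of its quotes $\exp(v^k)$ over the last*
$$n\sim\frac{4(\log r)^2}{3\sigma^2z^2\Delta}$$
*blocks.*

*Proof.* See Appendix C.

Solving for $r$ gives the best accuracy attainable against a fixed budget $B$ as $\Delta\to0$:
$$\log r\ \sim\ \Big(\frac{9\sigma^2z^2\Delta}{4\beta}\,\log\Big(1+\frac BW\Big)\Big)^{1/3}.$$
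At a given accuracy in this regime, doubling the capital doubles the cost of manipulation. Halving the block time, or doubling $\beta$, squares the ratio $1+\mathrm{Cost}/W$.

**Table 1.** Manipulation costs in the regimes of Theorems 2 and 3.

| Scenario | Fee-free CPMM, any reporting rule | Best design |
|---|---|---|
| Sustained distortion, slowly moving prices | $O(\tau)$ | $W r^{(\beta+o(1))\tau}$ |
| Settlement, Brownian price, $\log r=a\Delta^{1/3}$ | tends to $0$ | tends to $W(e^{K^\star}-1)$ |

## 5 Related Work

**AMM oracles.** Angeris and Chitra [2] analyze constant function market makers as price oracles. The cost metric, the efficient-price assumption and the attacker–designer formulation used here come from [1]. Mackinga, Nadahalli and Wattenhofer [3] show that control of consecutive blocks makes attacks on TWAPs cheap. Sadeghi and Feinstein [4] show that fees can deter manipulation within a block. Nadkarni, Kulkarni and Viswanath [5] adapt a pool's curve by Kalman filtering and tolerate an adversarial minority of traders. Our attacker may make most of the trades and control most of the blocks.

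**Escalation games.** Augur [7], NEST [8] and openOracle [6] require growing stakes in successive disputes. The idea that escalation lets a small initial stake protect a large position is theirs. In these protocols the growth factor is a design parameter, and honest participants lock capital at risk. They therefore lie outside our class, and our upper bounds do not apply to them. In an AMM the growth must be financed by trading gains, so its rate is set by the distortion itself.

**Techniques.** Compounding by buying low and selling high underlies Dubins' upcrossing inequality [9]. Tracking a drifting value with posted prices and a widening interval appears in dynamic pricing [10]. Elsner and van den Driessche [13] use the max-plus eigenvector to fit pairwise ratios with minimal relative error. In Theorem 3 we match a linear estimator with a least favorable pair of hypotheses, following the pattern of Huber [14] and Donoho [15].

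## 6 Discussion and Future Work

**Frictions.** The arbitrageur pays no gas and faces unlimited external depth. Gas would impose a minimum useful lot size, and finite external depth would eventually stop the compounding. In our pools the lot is never worth more than $W$ plus the attacker's running net loss, so arbitrage at that scale suffices.

**Operating cost.** The pool of Theorem 1 may lose all of $W$ over the horizon, so $W$ should be viewed as a subsidy. The pool of Theorem 3 ends with value at least $(1-o(1))W$ whenever $L_N\le B$, outside an event of vanishing probability.

**Constants, jumps and lookahead.** Proposition 1 has small constants. Those of Theorem 1 are large, and we do not claim that our construction is close to the limit in Theorem 3 at current block times. Our guarantees exclude price jumps larger than $s$. They also exclude advance knowledge of the open blocks when $\beta<1$. Finding the optimal exponent under a public proposer schedule is a natural next problem.

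## 7 Conclusion

Under frictionless arbitrage in unforeseeable blocks, a solvent pool can make the cost of sustained manipulation exponential in its duration. For slowly moving prices, the best possible growth factor is $r^\beta$ per block. For a Brownian price and a fixed settlement date, the same construction attains the exact limiting cost as blocks become short. In that regime the attainable error depends on the attacker's budget only through the cube root of $\log(1+B/W)$.

## Appendix A. Analysis of the Compounding Pool

Fix an $s$-regular path, an attack and arbitrary refills. Let $\bar u^k$ be the log price in the block preceding epoch $k$. Every block $t$ of that epoch satisfies $\|u_t-\bar u^k\|\le\kappa$ and $\|u_t-\bar u^{k+1}\|\le\kappa$. Put $\rho_k=\lambda_k+\kappa$.

### A.1 Validity of the price bounds

In a given epoch, let $O_i$ count the open blocks in which asset $i$ is offered. Let $G$ be the event that
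$$O_i>(1-\eta/2)\beta H_i-\ell/\eta\qquad\text{for every asset and every epoch.}$$

**Lemma 2.** *We have $\mathbb P(G)\ge1-dNe^{-\ell}$. On $G$, for every epoch $k$,*
$$M^k_{ij}\ge\bar u^k_i-\bar u^k_j,\qquad\|v^k-\bar u^k\|\le\lambda_k,\qquad\rho_{k+1}\le\rho_k+\kappa,$$
*and $\log D_t\le\rho_k$ for every block $t$ of the epoch. Moreover $\rho_1=2\kappa\le\theta$.*

*Proof.* Let $\chi_t$ indicate that block $t$ is open. Then
$$\mathbb E\,e^{-\eta\chi_t}=1-\beta(1-e^{-\eta})\le e^{-\beta\eta(1-\eta/2)}.$$
The asset offered in block $t$ is determined before $\chi_t$ is revealed. Hence $\exp(-\eta O_i+\beta\eta(1-\eta/2)H_i)$, computed with running counts, is a supermartingale starting at $1$. By Markov's inequality, each condition in $G$ fails with probability at most $e^{-\ell}$. A union bound gives the first claim.

We prove the bound on $M^k$ by induction. It holds for $k=1$, since fewer than $m$ blocks precede epoch 1. Adding $\kappa$ to an entry preserves it. If asset $i$ stalls, then $F_i<O_i$ on $G$, so the arbitrageur declined the offer in some block $t$ of the epoch. With $j=\pi_k(i)$, this means
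$$u_{t,i}-u_{t,j}\le M^k_{ij}-\eta\lambda_k .$$
Therefore $\bar u^{k+1}_i-\bar u^{k+1}_j\le M^{k+1}_{ij}$.

By (1), $\bar u^k_i-\bar u^k_j\le\lambda_k+v^k_i-v^k_j$ for all $i\ne j$. This gives $\|v^k-\bar u^k\|\le\lambda_k$, and hence $\lambda_k\ge0$ and $\log D_t\le\rho_k$. Since $M^{k+1}\le M^k+\kappa$ entrywise, $\lambda_{k+1}\le\lambda_k+\kappa$. Finally, every cycle of $M^1$ has mean $\kappa$, and $\theta\ge Cs=2d^2\kappa/\eta$. ∎

### A.2 Growth of the lot

Let $V_t$ be the value of the lot at $p_t^\star$ at the end of block $t$. Let $V^+_k$ be this value at the end of epoch $k$, with $V_0^+=0$.

**Lemma 3.** *On $G$, for all epochs $k_1\le k_2$,*
$$\log V^+_{k_2}\ \ge\ \log w_{k_1}+\gamma m\sum_{k=k_1}^{k_2}(\rho_k-\theta)-C\rho_{k_1}.\tag{2}$$

*Proof.* *Refills.* Let $V_k^-$ be the value of the lot at $\exp(\bar u^k)$ just after step 2. By Lemma 2, $x$ units of asset $i$ are worth between $x\exp(v_i^k-\lambda_k)$ and $x\exp(v_i^k+\lambda_k)$. Whether or not a refill occurs, it follows that
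$$V^-_k\ge\max\{V^+_{k-1},\ w_ke^{-2\lambda_k}\}.\tag{3}$$

*One epoch.* Put $\varphi=v^k-\bar u^k$. By the equality in (1), a fill from $i$ to $j=\pi_k(i)$ in block $t$ changes the log value of the lot by
$$M^k_{ij}-\eta\lambda_k+u_{t,j}-u_{t,i}\ \ge\ (1-\eta)\lambda_k+\varphi_i-\varphi_j-\kappa .$$
Let $F\le m$ be the number of fills in the epoch. They trace a walk through the assets, so the terms $\varphi_i-\varphi_j$ telescope to at least $-\lambda_k$. Retirement and price moves lower the log value by at most $3s$ per block. Since $m\ge3$ and $\eta\beta m\ge1$,
$$\log\frac{V_k^+}{V_k^-}\ge(1-\eta)F\lambda_k-\eta\beta m\lambda_k-2m\kappa .$$

Call the epoch *stalled* if some asset stalls in it. In any other epoch,
$$F>(1-\eta/2)\beta m-d\ell/\eta\ge(1-\eta)\beta m .$$
In both cases, therefore,
$$\log\frac{V_k^+}{V_k^-}\ge\gamma m\lambda_k-2m\kappa-m\lambda_k\mathbf 1\{k\text{ stalled}\}.\tag{4}$$

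*Stalled epochs.* Let $S_k=\sum_{i\ne j}M^k_{ij}$. Summing the bound of Lemma 2 and the inequality (1) over ordered pairs gives $0\le S_k\le d^2\lambda_k$. The update rule gives
$$S_{k+1}\le S_k+d^2\kappa-\eta\lambda_k\mathbf 1\{k\text{ stalled}\}.$$
Consequently
$$\sum_{k=k_1}^{k_2}\lambda_k\mathbf 1\{k\text{ stalled}\}\le\frac{d^2}{\eta}\big(\lambda_{k_1}+(k_2-k_1+1)\kappa\big).\tag{5}$$

Combining (3)–(5) with $\gamma\lambda_k\ge\gamma\rho_k-\kappa$ yields
$$\log V^+_{k_2}\ge\log w_{k_1}+m\sum_{k=k_1}^{k_2}\Big(\gamma\rho_k-\Big(3+\frac{d^2}\eta\Big)\kappa\Big)-\Big(2+\frac{md^2}\eta\Big)\lambda_{k_1}.$$
Since $d^2/\eta\ge16$, we have $(3+d^2/\eta)\kappa\le Cs=\gamma\theta$ and $2+md^2/\eta\le C$. This proves (2). ∎

### A.3 The attacker pays for the growth

**Lemma 4.** *We have $W+L_N\ge V_N$. If all refills are at least $w$, then on $G$, for all $k_1\le k_2$,*
$$W+L_N\ \ge\ (1-e^{-s})\,w\,\exp\Big(\gamma m\sum_{k=k_1}^{k_2}(\rho_k-\theta)-(C+m)\theta\Big).\tag{6}$$

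*Proof.* Between blocks, retirement and the price move together multiply the value of the lot by at most $e^{-s}$. A refill adds at most $w_k$. An arbitrage swap does not increase the value, and a swap by the attacker adds the attacker's loss. Hence
$$V_t\le e^{-s}V_{t-1}+(\text{refill made just before block }t)+L_t-L_{t-1}.$$
Summing over $t$ gives
$$V_N+(1-e^{-s})\sum_{t<N}V_t\le W+L_N .$$
In particular $W+L_N\ge V_N$, and $W+L_N\ge(1-e^{-s})V_t$ for every $t$.

Let $k'$ be the last epoch with $k'\le k_1$ and $\rho_{k'}\le\theta$. It exists because $\rho_1\le\theta$. Apply (2) to the epochs $k',\dots,k_2$. The terms $\rho_k-\theta$ with $k'\le k<k_1$ sum to at least $-\theta$, and $C\rho_{k'}\le C\theta$. This proves (6). ∎

*Proof of Theorem 1.* Work on $G$. Let $k_1,\dots,k_2$ be the epochs that meet $I$, and take $k_1=k_2=1$ if there are none. These epochs contain at most $2m$ blocks outside $I$. Blocks before epoch 1 have $\log D_t\le\kappa\le\theta$. By Lemma 2,
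$$m\sum_{k=k_1}^{k_2}(\rho_k-\theta)\ge\sum_{t\in I}(\log D_t-\theta)-2m\theta .$$
Insert this in (6) with $w=W/N$, and use $\gamma\le1$ and $3m\le C$. ∎

## Appendix B. The Mirror Attack and the Optimal Exponent

### B.1 Proof of Lemma 1

Write $p_t$ for the true price vector and $q_t$ for the imitated one. Let $Q$ be the current value of the reserves at the true price, plus the arbitrageurs' cumulative profit since $t_0$. Both summands are nonnegative, and initially $Q=V$.

An arbitrage swap leaves $Q$ unchanged. A swap by the attacker adds its loss to $Q$. A price move multiplies $Q$ by a factor in $[e^{-s},e^s]$.

The attacker's swaps form groups with no arbitrage swap inside a group. At most two groups, the first and the last, are single swaps. Every other group consists of the last swap of an open block $t$ and the first swap of the next open block $t'$. For a single swap put $t'=t$.

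Let $R$ and $R'$ be the reserves before and after a group. The attacker's swaps do not increase the value of the reserves at the price $q$, because $0$ is always on the menu. Since reserves are nonnegative,
$$p_{t'}\cdot R'\ \le\ \max_i\frac{p_{t',i}}{q_{t',i}}\;e^{s(t'-t)}\;\max_i\frac{q_{t,i}}{p_{t,i}}\;\,p_t\cdot R\ \le\ e^{g_t+3s(t'-t)}\,p_t\cdot R .$$
The same bound holds at every moment inside the group. The factor is at least $1$, so it also bounds the growth of $Q$.

For a pair, regularity gives $g_t\le\frac12(g_t+g_{t'})+s(t'-t)$. For a single swap, $g_t\le\frac12g_t+\frac12g$. Each open block belongs to exactly one group. Multiplying over the groups and the remaining price moves shows that, at all times,
$$Q\le Q^\star:=V\exp\Big(\frac12\sum_{t\text{ open}}g_t+g+4sn\Big).$$

The final value of $Q$ is $V+L$ plus the total effect of the price moves. That effect is at least $-snQ^\star$. Hence $V+L\le(1+sn)Q^\star\le e^{sn}Q^\star$. ∎

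### B.2 Proof of Theorem 2

*Lower bound.* With the stated parameters, $\eta\to0$ and $C=O(\eta^{-3}\log N)$, so $\theta=O(\eta)\to0$. Also
$$m\le C=\gamma\theta/s=o(\tau),\qquad\log N=o(1/s)=o(\tau),\qquad\log\frac1{1-e^{-s}}=o(\tau).$$
Theorem 1 thus applies eventually, and its conclusion fails with probability at most $1/N<\delta$.

If the event in Definition 1 has probability above $\delta$, it meets the event of Theorem 1. Then $W+B\ge Wr^{(\beta-o(1))\tau}$.

*Upper bound.* Fix any design. Let $u_t^\pm$ be obtained from $u_0$ by adding $\pm\min\{st,\log r\}$ to coordinate $1$. Both paths are $s$-regular. Put
$$n=\lceil s^{-1}\log r\rceil+\tau=(1+o(1))\tau,$$
which is eventually at most $N$. Run the mirror attack in blocks $1,\dots,n$ and make no later trades.

Let $I$ consist of the last $\tau$ of these blocks. Couple the two cases by using the same open blocks and the same design randomness. The reports up to block $n$ then coincide, so the two distortions satisfy $D_t^+D_t^-\ge r^2$ on $I$. For at least one choice of the true path, therefore, $\prod_{t\in I}D_t\ge r^\tau$ with probability at least $1/2$.

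By Chebyshev's inequality, with probability $1-o(1)$ at most $\beta n+n^{2/3}$ of the $n$ blocks are open. Lemma 1 with $g_t\le2\log r$ then gives
$$W+L_N\le W\,r^{\beta n+n^{2/3}+2}\,e^{5sn}=W\,r^{(\beta+o(1))\tau}.$$
The attack succeeds with probability at least $1/2-o(1)>\delta$. None of these estimates depends on the design. ∎

## Appendix C. Proof of Theorem 3

Put $\varepsilon=\log r=a\Delta^{1/3}$ and $s=\sqrt\Delta\,\log N$. By the Gaussian tail bound and a union bound, the efficient path is $(s/2)$-regular with probability $1-o(1)$.

### C.1 Designer's strategy

Use the compounding pool with $\eta=1/\log N$ and $\ell=\log(2N^2)$. Then
$$\gamma\to\beta,\qquad m=O(\log^3N),\qquad C=O(\log^4N),\qquad\theta=O(\sqrt\Delta\,\log^5N).$$
Put
$$\nu=\frac{4a^2}{3\sigma^2z^2}=\frac{3K^\star}{\beta a},$$
and let $n$ be a multiple of $m$ with $n\sim\nu\Delta^{-1/3}$. Note that $n\theta\to0$. Let $I$ consist of the last $n$ blocks, and let $k_0$ be its first epoch.

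Set $w_{k_0}=(1-1/N)W$, and $w_k=W/N^2$ for all other epochs. Write $v_t=v^k$ for blocks $t$ of epoch $k$. The final report is
$$\log\hat p_N=\frac1n\sum_{t\in I}v_t .$$

Fix $B\ge0$ with $K:=\log(1+B/W)<K^\star$, and fix any attack. Work on the event that the path is $s$-regular, $G$ holds and $L_N\le B$. The first two conditions fail with probability $o(1)$. All error terms below are uniform over attacks.

*The error bound is small when the window opens.* Suppose $\omega:=\rho_{k_0}-\theta>0$. By Lemma 2,
$$\rho_{k_0-j}-\theta\ge\omega-j\kappa\qquad\text{for }0\le j<\lceil\omega/\kappa\rceil .$$
These epochs exist because $\rho_1\le\theta$. The right-hand sides sum to at least $\omega^2/(2\kappa)$. Applying (6) with $w=W/N^2$ gives
$$\frac{\gamma\omega^2}{2s}\le\log\frac{(W+B)N^2}{(1-e^{-s})W}+(C+m)\theta=O(\log N).$$
Whatever the sign of $\omega$, it follows that $\rho_{k_0}=O(\Delta^{1/4}\log N)$. Hence $C\rho_{k_0}\to0$.

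*The total error in the window is bounded.* By Lemma 4 and (2),
$$W+B\ \ge\ V_N\ \ge\ \Big(1-\frac1N\Big)W\exp\Big(\gamma\sum_{t\in I}|v_t-u_t|-n\theta-C\rho_{k_0}\Big).$$
This shows that $V_N\ge(1-o(1))W$, as stated in Section 6. It also shows that $\sum_{t\in I}|v_t-u_t|\le K/\beta+o(1)$. With $U=\frac1n\sum_{t\in I}u_t$, we obtain
$$|\log\hat p_N-U|\le\frac{K/\beta+o(1)}{n}=\varepsilon\Big(\frac{K}{3K^\star}+o(1)\Big).$$

*The averaging error is Gaussian.* The variable $U-u_N$ does not depend on the attack. It is Gaussian with mean $O(n\Delta)=o(\varepsilon)$ and variance
$$\sigma^2\Delta\sum_{j<n}\frac{j^2}{n^2}\sim\frac{\sigma^2n\Delta}3\sim\Big(\frac{2\varepsilon}{3z}\Big)^2 .$$
An upward distortion by $r$ requires $U-u_N\ge\varepsilon\,(1-K/(3K^\star)-o(1))$. The upward probability in Definition 2 is therefore at most
$$\Phi\Big(-\frac z2\Big(3-\frac K{K^\star}\Big)\Big)+o(1),$$
which is below $\delta$ for small $\Delta$. The downward case is identical.

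Thus $\mathrm{Cost}_A(r)\ge B$ for small $\Delta$. The design does not depend on $B$, so $\liminf\mathrm{Cost}_A(r)\ge W(e^{K^\star}-1)$.

### C.2 Attacker's strategy

Fix $B>W(e^{K^\star}-1)$. The pool's value near the settlement date is random, and the attack adapts to it. For $x\ge0$ define
$$K(x)=\log\Big(1+\frac{B}{x+\iota}\Big),\qquad\psi(x)=\Phi\Big(-z\sqrt{K^\star/K(x)}\Big),$$
where $\iota>0$ is small enough that $K(W)>K^\star$. Then $\psi(W)>\delta$. Choose $\bar x$ with $\psi(W)-W/\bar x>\delta$.

The function $\psi$ is decreasing and convex. Indeed,
$$\frac B{K(x)}=\int_0^1(x+\iota)^{1-y}(x+\iota+B)^{y}\,dy$$
is increasing and concave in $x$, and so is its square root. The map $y\mapsto\Phi(-y)$ is decreasing and convex on $[0,\infty)$.

*The two attacks.* Fix any design. Put $n(x)=\lceil3K(x)/(\beta\varepsilon)\rceil$ and $t_0=N-n(0)$. The attacker does not trade up to block $t_0$.

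Let $V$ be the value of the reserves at the end of that block. The price is a martingale and arbitrage swaps do not increase value, so $\mathbb EV\le W$. Jensen's and Markov's inequalities give
$$\mathbb E\big[\psi(V)\mathbf 1\{V\le\bar x\}\big]\ge\psi(W)-W/\bar x>\delta.\tag{7}$$

If $V>\bar x$, the attacker never trades. Otherwise it sets $n=n(V)$ and
$$h_t=\varepsilon\Big(\frac{(t-N+n)_+}{n}\Big)^2,$$
so that $h_{t_0}=0$ and $h_N=\varepsilon$. Attack $+$ is the mirror attack that imitates $u+2h$, and attack $-$ is the one that imitates $u-2h$. In both, the lower path plays the role of $u^-$. Neither attack uses future prices.

All estimates below are uniform over designs and over $V\in[0,\bar x]$, because $K(V)$ stays in a compact subset of $(0,\infty)$.

*The loss is within budget.* The increments of $h$ are $O(\Delta^{2/3})$, so both paths are $s$-regular with probability $1-o(1)$. Given $V$, the sum $\sum_{t\text{ open}}h_t$ has mean
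$$\beta\sum_th_t=K(V)+o(1)$$
and variance at most $n\varepsilon^2=o(1)$. Also $s\,n(0)\to0$. Lemma 1 with $g_t=2h_t$ shows that, with probability $1-o(1)$,
$$L_N\le V\big(e^{K(V)}-1\big)+o(1)\le\frac{B\bar x}{\bar x+\iota}+o(1)\le B .$$

*One of the attacks succeeds.* Under attack $\pm$, let $\mu=u\pm h$ be the midpoint of the two paths. Condition on everything up to block $t_0$, on the open blocks and on the design's randomness.

Under both attacks, the two traders follow $\mu-h$ and $\mu+h$ in the same order. Hence $\hat p_N$ is the same function of $\mu$ in both cases. The increments of $\mu$ are independent Gaussians with variance $\sigma^2\Delta$ and means $-\sigma^2\Delta/2\pm(h_t-h_{t-1})$. The two conditional laws $\mathbb P_\pm$ are therefore at total variation distance $2\Phi(J)-1$, where
$$J^2=\frac{\sum_t(h_t-h_{t-1})^2}{\sigma^2\Delta}\sim\frac{4\varepsilon^2}{3n\sigma^2\Delta}\sim\frac{z^2K^\star}{K(V)} .$$

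Let $E=\{\log\hat p_N\ge\mu_N\}$. Under attack $+$, the event $E$ means $\hat p_N\ge rp_N^\star$. Under attack $-$, its complement implies $\hat p_N\le p_N^\star/r$. Moreover,
$$\mathbb P_+(E)+\mathbb P_-(E^c)\ge2\Phi(-J)=2\psi(V)+o(1).$$

Take expectations over $\{V\le\bar x\}$ and discard the events on which $L_N>B$. By (7), the two success probabilities sum to more than $2\delta$ for small $\Delta$, so one of them exceeds $\delta$. Hence $\sup_A\mathrm{Cost}_A(r)\le B$ for small $\Delta$. Together with C.1, this proves Theorem 3. ∎

**Remark (the CPMM entry in Table 1).** Against a fee-free CPMM, use the same two attacks with $n\sim2\nu\Delta^{-1/3}$. Then $J\to z/\sqrt2$, so one attack succeeds with probability at least $\Phi(-z/\sqrt2)-o(1)>\delta$. Each swap costs at most $y_tf(e^{2\varepsilon})=O(y_t\varepsilon^2)$, where $y_t$ is the quote reserve at $p_t^\star$. Since $\max_ty_t$ is bounded in probability and $n\varepsilon^2\to0$, the cost tends to zero.
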